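# Convexification of the first mixed problem for the parabolic inclusion $u_t-\Delta u\in U\subset\mathbb R^n$ on a rectangle: the bang-bang principle holds for all compact $U$ exactly when $n\le4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the first mixed boundary value problem for the inclusion $u_t-\Delta u\in U$ on an interval or a rectangle, where $U$ is a fixed compact subset of $\mathbb R^n$ and controls are measurable. The bang-bang principle asserts that every final state reached with the convex hull of $U$ is reached exactly with $U$. For linear ordinary differential equations it holds in every dimension. We prove that for the heat operator it holds for all compact $U$ if and only if $n\le4$. For $n\ge5$ we construct a set $U$ whose reachable set is neither convex nor closed, and a target whose unique time-optimal convexified control is almost nowhere extreme. On boxes of dimension three or more, the principle is proved for $n\le3$ and disproved for $n\ge5$.

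## 1. INTRODUCTION

In the paper [15], Mahmudov obtains sufficient optimality conditions for convex parabolic differential inclusions with values in $\mathbb R^n$ on a rectangle. One of his models is the constant mapping $F\equiv U$ (Corollary 5.1 there). In a scalar example he finds an optimal control that takes only extreme values (Remark 5.2 there). To apply such a theory to a nonconvex set $U$, one must know what changes when $U$ is replaced by its convex hull $\operatorname{co}U$.

For linear ordinary differential equations the reachable set does not change. This is the bang-bang principle of LaSalle [11] and Neustadt [16], and it gives existence of optimal controls without convexity. It rests on Lyapunov's convexity theorem, which fails in infinite dimensions. Accordingly, relaxation theorems for evolution inclusions, such as [6], assert only density. The paper [18] on on-off controls for parabolic equations also concerns approximate targets.

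Knowles [10] characterized the vector measures that retain Lyapunov's property by the existence of invisible variations on every set of positive measure. For the heat equation such variations come from observability from measurable sets, proved in [1]. This was extended to analytic coefficients in [5], to bounded potentials in [21], and to systems with constant coupling and observation matrices in [3]. Together with Lindenstrauss's extreme point argument [13], the result of [1] readily gives the bang-bang principle for one equation, and for polytopes.

For a general $U$, the boundary of $\operatorname{co}U$ can contain a continuum of segments. A control on that boundary may then admit two-sided variations only along a direction that depends measurably on $(x,t)$. The results above do not cover this situation and, to our knowledge, the principle was undecided for systems. We show that the answer depends on the number of equations:

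*On an interval or a rectangle, the inclusions $u_t-\Delta u\in U$ and $u_t-\Delta u\in\operatorname{co}U$ have the same reachable set for every compact $U\subset\mathbb R^n$ if and only if $n\le4$.*

The material is arranged as follows.

In *Section 2* we state the problem and collect known facts.

In *Section 3* we study adjoint solutions of high frequency. We deduce that a control either can absorb every small earlier perturbation or satisfies the maximum principle.

In *Section 4* we prove that invisible variations exist along two kinds of direction fields: analytic ones, and planar ones that depend measurably on a quotient of two adjoint solutions.

In *Section 5* we show that no other fields are needed when $n\le4$, and prove the principle (Theorem 5.1).

In *Section 6* we show that a generic measurable planar field admits no invisible variation. Three more equations suffice to force a control to follow such a field. This gives the counterexample (Theorem 6.1).

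## 2. PRELIMINARY FACTS AND STATEMENT OF THE PROBLEM

Let $\Omega=\prod_{i=1}^d(0,L_i)$ and $Q=\Omega\times(0,T)$, and let $\mathbb T$ be the torus with periods $2L_i$. The Dirichlet eigenfunctions of $-\Delta$ are $e_k=\prod_i\sin(\pi k_ix_i/L_i)$, with eigenvalues $\lambda_k$. The symbols $\nabla$ and $\Delta$ refer to $x$. Positive constants $C,c$ may change from line to line. For a compact convex $K\subset\mathbb R^n$, the Hamiltonian function and the argmaximum set are
$$H_K(p)=\max_{v\in K}\langle p,v\rangle,\qquad K_p=\{v\in K:\langle p,v\rangle=H_K(p)\}.$$

The initial and boundary data are those of a fixed solution $u^0\in C(\overline Q;\mathbb R^n)$ of the heat equation. For a nonempty compact $U\subset\mathbb R^n$ consider
$$u_t-\Delta u\in U\ \text{ a.e. in }Q,\qquad u=u^0\ \text{ on the parabolic boundary}.\tag{P}$$
A solution is a function $u(t)=u^0(t)+\int_0^te^{(t-t')\Delta}w(t')\,dt'$, where the control $w:Q\to U$ is measurable. We do not restrict ourselves to the classical solutions of [15], since bang-bang controls are usually discontinuous. Let $\mathcal R(U)$ be the set of final states $u(T)$.

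From now on controls are written as functions of $z=(x,s)$, where $s=T-t$. Then
$$u(T)=u^0(T)+Sw,\qquad Sw=\int_0^Te^{s\Delta}w(s)\,ds .$$
Functions defined on a subset of $Q$ are extended by zero. Two controls are *equivalent* if they have the same image under $S$.

Let $\mathcal P$ be the space of finite sums
$$p(x,s)=\sum_k a_ke^{-\lambda_ks}e_k(x),\qquad a_k\in\mathbb R^n.\tag{1}$$
They satisfy $p_s=\Delta p$ and $\int_\Omega\langle Sw,p(0)\rangle=\int_Q\langle w,p\rangle$. An *adjoint solution on $s>r_0$* is a series (1) with $\sup_k|a_k|e^{-\lambda_ks}<\infty$ for each $s>r_0$. It is real-analytic on $\mathbb T\times(r_0,\infty)$ and odd in each $x_i$.

We use three known facts.

**(F1)** On any measurable set, the controls with values in $\operatorname{ext}K$ are weak\* dense among those with values in $K$. Weak\* convergence of controls implies uniform convergence of solutions. Hence $\mathcal R(\operatorname{co}U)$ is compact and convex, and it is the closure of $\mathcal R(U)$.

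**(F2)** (Null controllability [1].) Let $E\subset\Omega\times(0,r)$ have positive measure. For every $\phi\in L^2(\Omega)$ there is $h\in L^\infty(E)$ with $Sh=e^{r\Delta}\phi$ and $\|h\|_\infty\le C(E,r)\|\phi\|_2$.

**(F3)** (Propagation of smallness: [20] and the two-constants theorem.) Let $X\subset\mathbb R^m$ be a compact box and $\mathcal U\subset\mathbb C^m$ a connected open neighbourhood of it. Let $X'\subset\mathcal U$ be compact and $\gamma>0$. There are $C$ and $\vartheta\in(0,1)$ such that
$$\sup_{X'}|g|\le C\|g\|_{L^1(E)}^{\vartheta}\big(\sup_{\mathcal U}|g|\big)^{1-\vartheta}$$
for all holomorphic $g$ and all measurable $E\subset X$ with $|E|\ge\gamma$.

The next lemma is a variant of an estimate of Donnelly and Fefferman [4].

**LEMMA 2.1** *Let $g$ be holomorphic near $|\zeta|\le4$, with values in $\mathbb C^n$. Suppose that $\max_{|\zeta|\le4}|g|\le e^N\max_{[-1,1]}|g|$, where $N\ge1$. For $0<\varepsilon<1$ and all $\sigma\in[-1,1]$ outside a set of measure $\varepsilon$,*
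$$|g(\sigma+\zeta)|\le|g(\sigma)|\exp\big(C(1+N|\zeta|/\varepsilon)^2\big),\qquad|\zeta|\le1.$$
*In particular, $|g^{(l)}(\sigma)|\le C(N/\varepsilon)^l|g(\sigma)|$ for $l=1,2$.*

*Proof.* After a unitary change of basis, all components have the same modulus at a maximum point on $[-1,1]$. So we may take $g$ scalar and nonzero. By Jensen's formula it has at most $CN$ zeros $\zeta_i$ in $|\zeta|\le3$. Write $g=e^\phi\prod(\zeta-\zeta_i)$ there. The Borel–Carathéodory inequality gives $|\phi'|\le CN$ on $|\zeta|\le2$.

Outside a set of measure $\varepsilon$ we have
$$\Big|\sum(\sigma-\zeta_i)^{-1}\Big|\le CN/\varepsilon,\qquad\sum|\sigma-\zeta_i|^{-2}\le C(N/\varepsilon)^2.$$
The first bound is the weak-type inequality for logarithmic derivatives of polynomials [2, §5.6]. For the second, delete the $c\varepsilon/N$-neighbourhoods of the zeros, integrate, and use Chebyshev's inequality. Now apply $\log|1+\omega|\le\operatorname{Re}\omega+|\omega|^2/2$ with $\omega=\zeta/(\sigma-\zeta_i)$. The last assertion is Cauchy's estimate on $|\zeta|=\varepsilon/N$. □

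## 3. ADJOINT SOLUTIONS OF HIGH FREQUENCY AND THE MAXIMUM PRINCIPLE

We follow the Wiman–Valiron method [8]. For $0\ne p\in\mathcal P$ and real $s$, let $\mu(s)=\max_k|a_k|e^{-\lambda_ks}$. Let $\Lambda(s)$ be the largest $\lambda_k$ at which this maximum is attained. Both functions are nonincreasing, and
$$\Lambda(s)\le\frac{\log\mu(s')-\log\mu(s)}{s-s'}\le\Lambda(s'),\qquad s'<s.\tag{2}$$

**DEFINITION 3.1** *A sequence $p_j\in\mathcal P$ has high frequency below $s_1$ if $\mu_j(s_1)\ge1$ and $\Lambda_j(s_1)\to\infty$. Omitting $j$, write $\mu=\mu(s)$, $\Lambda=\Lambda(s)$ and $\tau=\Lambda^{-1/4}$. A time $s>0$ is regular for $p_j$ if $s+5\tau<s_1$ and $|\Lambda(s')-\Lambda|\le\Lambda^{7/8}$ whenever $|s'-s|\le5\tau$.*

**LEMMA 3.1** *Let $p_j$ have high frequency below $s_1$.*

*(a) The measure of the nonregular times in $(0,s_1)$ tends to zero.*

*(b) For large $j$ and regular $s$,*
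$$\mu\ge e^{4\Lambda^{3/4}},\qquad|e^{\Lambda\zeta}p(x,s+\zeta)|\le\mu e^{C\Lambda^{5/8}},\tag{3}$$
*for complex $|\zeta|\le4\tau$ and for $x$ in any fixed bounded subset of $\mathbb C^d$.*

*(c) Outside a subset of $\Omega\times(0,s_1)$ whose measure tends to zero,*
$$|p|\ge\mu e^{-\Lambda^{5/8}},\qquad|p_s+\Lambda p|+|\nabla p|\le C\Lambda^{15/16}|p|.\tag{4}$$
*In particular, $|p_j|\to\infty$ in measure.*

*Proof.* (a) The first condition fails on a set of measure at most $5\Lambda(s_1)^{-1/4}$. If the second fails at $s$, the function $\Lambda(\cdot)^{-1/16}$ increases by at least $c\Lambda^{-3/16}$ on $[s-5\tau,s+5\tau]$. The maximal function of its distributional derivative is then at least $c\Lambda(s_1)^{1/16}$ at $s$. That derivative is a positive measure whose mass is bounded independently of $j$. The weak-type maximal inequality gives (a).

(b) Compare $\mu(s)$ with $\mu(s\pm5\tau)$ by (2). This gives the first inequality in (3), and also
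$$|a_k|e^{-\lambda_ks}\le\mu\exp\big(5\Lambda^{5/8}-5\tau|\lambda_k-\Lambda|\big).\tag{5}$$
Since $|e_k(x)|\le e^{C\sqrt{\lambda_k}}$, summation gives the second inequality in (3).

(c) For regular $s$, let $P$ be the part of $p(\cdot,s)$ with $\lambda_k\le2\Lambda$. By (5),
$$|p-P|+|\Delta(p-P)|\le\mu e^{-\Lambda^{3/4}}.\tag{6}$$
For a trigonometric polynomial of degree $N$, the mean of the logarithm of its modulus is at least the logarithm of its largest coefficient minus $CN$ (Mahler [14]). Thus the mean of $\log(|P|/\mu)$ is at least $-C\Lambda^{1/2}$, while $|P|/\mu\le C\Lambda^{d/2}$. By Chebyshev's inequality and (6), the first bound in (4) holds for $x$ outside a set of measure $C\Lambda^{-1/8}$.

By Vitali's lemma, the regular times are covered by intervals $[s-\tau,s+\tau]$ with regular centres and bounded total length. Whenever the lower bound holds at $(x,s)$, apply Lemma 2.1 to $e^{\Lambda\tau\zeta}p(x,s+\tau\zeta)$, with $N=C\Lambda^{5/8}$ and $\varepsilon=\Lambda^{-1/16}$. This gives the estimate for $p_s+\Lambda p$. The same lemma on lines parallel to the $x_i$-axes gives the estimate for $\nabla p$. □

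**LEMMA 3.2** *Let $p_j$ have high frequency below $s_1$. Let $E\subset\Omega\times(0,s_1)$ have positive measure, and let $e\in\mathbb R^n$ and $c>0$. Then the measure of $\{z\in E:\langle p_j,e\rangle<c|p_j|\}$ does not tend to zero.*

*Proof.* Suppose that it does. Pass to a subsequence for which these measures and those in Lemma 3.1 are summable. By the Borel–Cantelli lemma, (4) and (6), there is a time $s$ with the following property. The section $E_s$ has positive measure, and at almost every point of it the polynomials $Z_j=\langle P_j,e\rangle$ satisfy
$$Z_j>0\ \text{ for large }j,\qquad\Delta Z_j/(N_j^2Z_j)\to-1,\qquad\text{where }N_j=\Lambda_j(s)^{1/2}.\tag{7}$$

Fix $R=2\sqrt d$. Apply Lemma 2.1 on coordinate lines to any trigonometric polynomial $Z$ of degree $O(N_j)$. Outside a set of prescribed small measure, $|\partial_iZ|\le CN_j|Z|$. If $Z\ge0$, its average over the segment of length $2R/N_j$ centred at $x$ is also at most $CZ(x)$ there.

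Derivatives and averages are again polynomials of degree $O(N_j)$, so these estimates can be iterated. Outside a set of measure $|E_s|/2$, the average of $\sum_{|\alpha|\le d+3}N_j^{-2|\alpha|}|\partial^\alpha Z_j|^2$ over $x+[-R,R]^d/N_j$ is therefore at most $CZ_j(x)^2$. For such $x$ the functions
$$\xi\mapsto Z_j(x+\xi/N_j)/Z_j(x)$$
are bounded in $H^{d+3}([-R,R]^d)$, and hence precompact in $C^2$.

By (7) and the continuity of translations in $L^1$, we can choose such points $x_j\in E_s$ so that $Z_j(x_j)>0$ and (7) holds in measure on the rescaled cubes. A limit function $\gamma$ then satisfies $\gamma(0)=1$, $\gamma\ge0$ and $\Delta\gamma=-\gamma$ on $[-R,R]^d$. Testing against the first Dirichlet eigenfunction of this cube shows that its eigenvalue is at least $1$. But that eigenvalue is $\pi^2/16$. □

**PROPOSITION 3.1** *Let $K$ be compact and convex with $0\in\operatorname{int}K$. Let $G\subset\Omega\times(0,r)$ have positive measure, let $r_0$ be the essential infimum of $s$ on $G$, and let $w:G\to K$ be measurable. At least one of the following holds.*

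*(i) For every sufficiently small $\phi\in L^2(\Omega;\mathbb R^n)$ there is $v:G\to K$ with $S(v-w)=e^{r\Delta}\phi$.*

*(ii) There is a nonzero adjoint solution $q$ on $s>r_0$ with $w(z)\in K_{q(z)}$ a.e. on $G$.*

*Proof.* The vectors $S(v-w)$ form a compact convex set. Its support function at $p(0)$ is
$$\Phi(p)=\int_G\big[H_K(p)-\langle p,w\rangle\big].$$
If $\|p(r)\|_2\le C\Phi(p)$ on $\mathcal P$, separation gives (i). Otherwise there are $p_j\in\mathcal P$ with $\|p_j(r)\|_2=1$ and $\Phi(p_j)\to0$.

We claim that $\mu_j(s_1)$ is bounded for every $s_1\in(r_0,r)$. If not, then by (2) a subsequence has high frequency below $s_1$. Let $K$ contain the ball of radius $3c$ about $0$. Choose a vector $e$ and a set $E\subset G\cap\{s<s_1\}$ of positive measure on which $|w-e|\le c$. At points of $E$ where $\langle p_j,e\rangle<c|p_j|$, the integrand of $\Phi$ is at least $c|p_j|$. The integrand is nonnegative everywhere, so Lemmas 3.1(c) and 3.2 contradict $\Phi(p_j)\to0$.

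A subsequence of $p_j$ therefore converges locally uniformly on $\mathbb T\times(r_0,\infty)$ to an adjoint solution $q$ with $\|q(r)\|_2=1$. Fatou's lemma gives (ii). □

## 4. VARIATIONS OF THE CONTROL ALONG A FIELD OF DIRECTIONS

**DEFINITION 4.1** *A bounded measurable vector field $b$ is rigid on a set $E\subset Q$ of positive measure if $h\in L^\infty(E;\mathbb R)$ and $S(hb)=0$ imply $h=0$.*

By the Hahn–Banach theorem, $b$ is rigid exactly when the functions $\langle b,p\rangle$, $p\in\mathcal P$, are dense in $L^1(E)$. Rigidity passes to subsets of positive measure. It is also preserved when $b$ is multiplied by a bounded scalar function that is nonzero almost everywhere.

**THEOREM 4.1** *Let $I$ be a compact interval and let $b$ be real-analytic near $\mathbb T\times I$. Then $b$ is not rigid on any $E\subset Q\cap(\Omega\times I)$.*

*Proof.* The function $y=\langle b,p\rangle$ need not determine $p$. We first find a parabolic system for $y$ and its derivatives alone.

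Let $\mathcal O$ be the ring of germs of real-analytic functions along $\mathbb T\times I$. It is Noetherian, by Frisch's theorem on compact semianalytic sets [7]. Let $\mathcal D_l$ consist of the differential operators in $x$ of order at most $l$ with coefficients in $\mathcal O$. The graded ring $\mathcal A=\bigoplus_l\mathcal D_l\hbar^l$, with $\hbar$ a central variable, is left Noetherian. Indeed, filtering it by the order of operators gives a polynomial ring over $\mathcal O$ in $d+1$ variables.

Put $\mathcal L=\partial_s-\Delta$. Since $\mathcal Lp=0$, we have $\mathcal L^ky=B_kp$, where $B_0=b^{\mathsf T}$ and $B_{k+1}=[\mathcal L,B_k]$. The row $B_k$ has entries in $\mathcal D_k$. The left submodules of $\mathcal A^n$ generated by $B_0,B_1\hbar,\dots,B_k\hbar^k$ stabilize. Taking homogeneous parts, we find $m\ge1$ and $C_k\in\mathcal D_{m-k}$ with
$$\mathcal L^my=\sum_{k<m}C_k\mathcal L^ky .$$
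Hence the vector $Y=(\partial_x^\alpha\mathcal L^ky)_{|\alpha|+k<m}$ solves a system
$$Y_s=\Delta Y+\sum_{i=1}^dM_i\partial_iY+M_0Y.\tag{8}$$
Its matrices have entries in $\mathcal O$ and do not depend on $p$.

We now argue in the manner of [1, 5]. Put $\mathcal N(s)=\|Y(s)\|_{L^2(\mathbb T)}$. Let $\tau$ be small and $|\zeta-5\tau|\le4\tau$, and let $\eta$ lie in a fixed small ball of $\mathbb R^d$. By (8), the function $Z(x,\sigma)=Y(x+i\sigma\eta,\ s-5\tau+\sigma\zeta)$ satisfies, for $0\le\sigma\le1$,
$$\tfrac12\tfrac d{d\sigma}\|Z\|_2^2\le-\tau\|\nabla Z\|_2^2+C\|\nabla Z\|_2\|Z\|_2+C\|Z\|_2^2\le\tfrac C\tau\|Z\|_2^2 .$$
The mean value inequality in $x$ now gives
$$|Y(x,s')|\le e^{C/\tau}\mathcal N(s-5\tau)\tag{9}$$
for complex $|s'-s|\le4\tau$ and for $x$ in a fixed complex neighbourhood of $\mathbb T$.

Let $s_*$ be a Lebesgue point of $s\mapsto|E_s|$, interior to $I$, with $\gamma=|E_{s_*}|>0$. Suppose that $\|y\|_{L^1(E)}\le1$. If $|E\cap\{|s'-s|<\tau\}|\ge\gamma\tau$, then (9), (F3) in rescaled time, and Cauchy's estimates give
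$$\mathcal N(s)\le e^{C/\tau}\mathcal N(s-5\tau)^{1-\vartheta}.\tag{10}$$

Choose $\kappa\in(1-\vartheta,1)$, and put $\tau_l=\tau_0\kappa^l$ and $s_l=s_*+5\tau_l/(1-\kappa)$. For small $\tau_0$ the density condition holds for every pair $(s_l,\tau_l)$. Moreover $s_l-5\tau_l=s_{l+1}$ and $\sum_l(1-\vartheta)^l/\tau_l<\infty$. Since $\mathcal N$ is bounded for each fixed $p$, iteration of (10) gives $\mathcal N(s_0)\le C$, independently of $p$.

By (9), $|y|\le C$ on $E\cap\{s_0+\tau_0<s<s_0+9\tau_0\}$. This set has positive measure when $\tau_0$ is small. All $L^1(E)$-limits of the functions $y$ are bounded on it, so these functions are not dense. □

**THEOREM 4.2** *Let $d\le2$. Let $q_0,q_1$ be linearly independent scalar adjoint solutions on $s>r_0$, and put $\theta=q_1/q_0$. Let $\beta:\mathbb R\to\mathbb R^2$ be Borel with $|\beta|=1$. Then $b=\beta(\theta)$ is not rigid on any $E\subset\Omega\times(r_0,T)$.*

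*Proof.* Suppose that $b$ is rigid on $E$.

*Step 1. Coordinates.* If $p_s=\Delta p$, the quotient $\psi=p/q_0$ satisfies
$$\psi_s=\Delta\psi+2\,\nabla\log|q_0|\cdot\nabla\psi.\tag{11}$$
So does the nonconstant function $\theta$. Hence $\nabla\theta\not\equiv0$.

Shrinking $E$, we place it in a small compact box $J\times J'\times I$ of analytic coordinates $(\theta,\varphi,s)$, in which $q_0\ne0$ and $\nabla\theta\cdot\nabla\varphi=0$. In these coordinates (11) reads
$$A\psi_{\theta\theta}=\psi_s-B\psi_{\varphi\varphi}-D\psi_\varphi,\qquad A=|\nabla\theta|^2,\quad B=|\nabla\varphi|^2,\tag{12}$$
with $D$ analytic. If $d=1$, omit $\varphi$ and put $B=D=0$.

We speak of the *product case* if $d=2$ and $\theta$ is independent of one space variable, say $x_2$. In that case we replace $(q_0,q_1)$ from the outset by one nonzero Fourier mode in $x_2$, which leaves $\theta$ unchanged, and take $\varphi=x_2$. Then $B=1$, $D=D(\varphi)$ and $A=A(\theta,s)$.

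If $d=2$ and we are not in the product case, then $\partial_\theta B\not\equiv0$. Suppose otherwise. Then $|\nabla\varphi|$ is a function of $(\varphi,s)$, so the gradient lines of $\varphi$ are straight. They are the level curves of $\theta$. By analyticity, $q_1-cq_0$ vanishes on the whole line containing the level $c$, so this line is not dense in $\mathbb T$. Its direction thus belongs to a countable set, and is constant by continuity. Since $\theta$ is even in $x_2$ and $\nabla\theta\not\equiv0$, this direction is a coordinate axis. That is the product case.

*Step 2. A sequence of high frequency.* Let $E_\theta$ be the section of $E$ at level $\theta$, and let $\Gamma_0=\{\theta:|E_\theta|>0\}$. Theorem 4.1, applied to $\mathbf c_0q_0+\mathbf c_1q_1$ rotated by a right angle, shows:

**(H)** *No nonzero affine function $\mathbf c_0+\mathbf c_1\theta$ is orthogonal to $\beta(\theta)$ on a subset of $\Gamma_0$ of positive measure.*

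Choose $s_1<s_2$ such that $E\cap\{s<s_1\}$ and $E\cap\{s>s_2\}$ have positive measure. Let $\mathcal P_j$ consist of the $\mathbb R^2$-valued finite sums (1) that contain only $\lambda_k>j$.

Suppose that $\mu(s_1)\le C\|\langle b,p\rangle\|_{L^1(E)}$ on some $\mathcal P_j$. Then all $L^1(E)$-limits of $\langle b,p\rangle$, $p\in\mathcal P_j$, are bounded on $E\cap\{s>s_2\}$. As $\mathcal P_j$ has finite codimension, the same holds for $\mathcal P$, contrary to rigidity. Hence there are $p_j\in\mathcal P_j$ with
$$\mu_j(s_1)=1,\qquad\|\langle b,p_j\rangle\|_{L^1(E)}\le2^{-j}.$$
They have high frequency below $s_1$. Put $\psi_j=p_j/q_0$, and pass to a subsequence for which the exceptional measures in Lemma 3.1 are summable.

By the theorems of Borel–Cantelli, Lebesgue and Egorov, almost every line $J\times\{(\varphi,s)\}$ with $s<s_1$ and $|E_s|>0$ has the following properties:

- The time $s$ is regular for large $j$.
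- At almost every point of the line, (4) holds for large $j$.
- There are $\gamma>0$ and a set $\Gamma\subset\Gamma_0$ of positive measure such that, for large $j$ and all $\theta\in\Gamma$,
$$|E_\theta\cap\{|s'-s|<\tau\}|\ge\gamma\tau,\qquad\int_{E_\theta}|\langle\beta(\theta),\psi_j\rangle|\le1.$$

Fix such a line. For $\theta\in\Gamma$, apply (F3) to $\mu^{-1}e^{\Lambda(s'-s)}\langle\beta(\theta),\psi_j\rangle$ as a function of $\varphi$ and $(s'-s)/\tau$. By (3) and Cauchy's estimates, every fixed derivative $\partial^\alpha$ in $(\varphi,s)$ satisfies on the line
$$\mu^{-1}|\langle\beta(\theta),\partial^\alpha\psi_j\rangle|\le e^{-c\Lambda^{3/4}},\qquad\theta\in\Gamma.\tag{13}$$

*Step 3. Reduction to an ordinary differential equation.* Consider sequences of functions of $\theta$, holomorphic in a fixed open disc that is concentric with $J$ and contains it. Call such a sequence *moderate* if it is $O(e^{C\Lambda^{5/8}})$. Call it *negligible* if it is $O(e^{-c\Lambda^{3/4}})$, possibly in a smaller such disc. Derivatives of negligible sequences, and their products with moderate ones, are negligible.

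By (F3), a moderate sequence is negligible as soon as it is $O(e^{-c\Lambda^{3/4}})$ on subsets of $J$ whose measure is bounded below. Consequently, if a product of two moderate sequences is negligible, one factor is negligible along a subsequence.

Let $f=(f_1,f_2)$ be the restriction of $\psi_j/\mu$ to the line. It is moderate, as are the restrictions of all $\partial^\alpha\psi_j/\mu$. By (4) we may assume that $\max_J|f_1|\ge e^{-C\Lambda^{5/8}}$. We need one more rule:

**(W)** *If $g_1$ is moderate and real on $J$, and $f_1g_1'-f_1'g_1$ is negligible, then $g_1-\kappa f_1$ is negligible for a moderate sequence of real constants $\kappa$.*

Indeed, Cartan's minimum modulus estimate [12, Lecture 11] gives a circle, in a fixed annulus around $J$, on which $|f_1|\ge e^{-C\Lambda^{5/8}}$. On this circle $g_1/f_1$ differs from a constant by $O(e^{-c\Lambda^{3/4}})$. Apply the maximum principle, and take the real part of the constant.

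By (13), the determinant of any two vectors $\partial^\alpha\psi_j/\mu$ is negligible. Let $g$ be one of these vectors. By (12), $f''$ and $g''$ are combinations of such vectors with fixed analytic coefficients. Hence $\det(f,g)$, $\det(f'',g)$ and $\det(f,g'')$ are negligible. Differentiating the first of them twice shows that $\det(f',g')$ is negligible as well. So the right side of the identity
$$-\det(f,f')\,(f_1g_1'-f_1'g_1)=f_1^2\det(f',g')-f_1f_1'\,[\det(f,g)]'+f_1'^2\det(f,g)$$
is negligible.

Suppose that $\det(f,f')$ were negligible along a subsequence. By (W), $f$ would differ negligibly from $f_1\cdot(1,\kappa)$. By (4) and (13), $\beta$ would be orthogonal a.e. on $\Gamma$ to a limit of the directions $(1,\kappa)$. This contradicts (H).

Thus, along a subsequence, (W) applies to $g_1$. Since $\det(f,g)$ is negligible, so is $g-\kappa f$. Let $\kappa_1,\kappa_2,\kappa_3$ be the constants obtained for $\partial^\alpha=\partial_s,\partial_\varphi^2,\partial_\varphi$. By (4),
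$$\kappa_1/\Lambda\to-1,\qquad\kappa_3/\Lambda\to0.\tag{14}$$
By (12), $f''-V_jf$ is negligible, where
$$V_j=(\kappa_1-B\kappa_2-D\kappa_3)/A.$$

The functions $V_j$ lie in a fixed finite-dimensional space of analytic functions. Lemma 2.1 and (4) give $|V_j|\le C\Lambda^{5/4}$ on half of $J$, and hence on all of $J$. Let $\mathbf a_j$ solve $\mathbf a_j''=V_j\mathbf a_j$ with the Cauchy data of $f$ at one point. Gronwall's inequality loses only a factor $e^{C\Lambda^{5/8}}$, so $\mathbf a_j-f=O(e^{-c\Lambda^{3/4}})$ on $J$. By (4) and (13),
$$\langle\beta,\mathbf a_j\rangle/|\mathbf a_j|\to0\quad\text{a.e. on }\Gamma.\tag{15}$$

*Step 4. The functions $V_j$ are bounded.* Otherwise, along a subsequence, $\|V_j\|\to\infty$ and $V_j/\|V_j\|\to V_*\not\equiv0$. Take a closed subinterval that meets $\Gamma$ in positive measure and on which $V_*$ has no zero. Put $\Theta_j=\int|V_j|^{1/2}d\theta$. On this subinterval we use the Liouville–Green approximation [17, Chapter 6].

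If $V_*>0$, then
$$V_j^{1/4}\mathbf a_j=\mathbf c_j^+e^{\Theta_j}(1+o(1))+\mathbf c_j^-e^{-\Theta_j}(1+o(1)).$$
Along a subsequence, one of the two terms dominates at every point, with at most one exception. The direction of $\mathbf a_j$ therefore tends to one of two constant directions. By (15), this contradicts (H).

If $V_*<0$, then $|V_j|^{1/4}\mathbf a_j=M_j[(\cos\Theta_j,\sin\Theta_j)+o(1)]$ with constant matrices $M_j$. We may assume that $M_j/\|M_j\|\to M\ne0$. By (15), $\langle M^{\mathsf T}\beta,(\cos\Theta_j,\sin\Theta_j)\rangle\to0$ a.e. on the part of $\Gamma$ in the subinterval. Square, integrate, and use the Riemann–Lebesgue lemma. This gives $M^{\mathsf T}\beta=0$ there, again contrary to (H).

*Step 5. The contradiction.* By Step 4 and (14), $B\kappa_2/\Lambda\to-1$ at every point of the line. This is impossible if $d=1$. If $d=2$, it makes $B$ constant on the line. The lines of Step 2 form a set of positive measure, so $\partial_\theta B\equiv0$ and we are in the product case.

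Now $V_j$ is a constant multiple of $1/A$. After normalization, a subsequence of $\mathbf a_j$ converges to a nonzero solution $\mathbf a=(a_1,a_2)$ of $\mathbf a''=\kappa\mathbf a/A$, where $\kappa$ is a constant. It is orthogonal to $\beta$ a.e. on $\Gamma$. By (H), $\kappa\ne0$ and $a_1,a_2$ are linearly independent. The Schwarzian derivative of $a_2/a_1$ is $-2\kappa/A(\cdot,s)$.

The quotient $a_2/a_1$ agrees with $-\beta_1/\beta_2$ on a set of positive measure. Only countably many meromorphic functions on $J$ can do so. Hence the functions $A(\cdot,s)$ are mutually proportional for uncountably many $s$, and by analyticity for all $s\in I$. Since $A=\theta_{x_1}^2$, integration gives, for fixed $s_0\in I$,
$$\theta(x_1,s)=\theta\big(\alpha(s)x_1+\delta(s),\,s_0\big).$$
Here $\alpha$ and $\delta$ are continuous, $\alpha(s_0)=1$ and $\delta(s_0)=0$. The identity extends to all $x_1$ by analyticity.

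The function $\theta(\cdot,s)$ is even about $0$ and about $L_1$. So $\delta(s)$ and $\alpha(s)L_1+\delta(s)$ are centres of symmetry of $\theta(\cdot,s_0)$. These centres form a discrete set, whence $\alpha\equiv1$ and $\delta\equiv0$. Thus $\theta$ does not depend on $s$.

Only one mode in $x_2$ is present, so the eigenvalues occurring in $q_0,q_1$ are distinct. Comparing the coefficients of $e^{-\lambda_ks}$ in $q_1=\theta(x_1)q_0$ shows that $\theta$ is constant. This contradicts the independence of $q_0$ and $q_1$. □

## 5. THE BANG-BANG PRINCIPLE FOR AT MOST FOUR EQUATIONS

**LEMMA 5.1** *Let $K$ be compact and convex, and let $G\subset Q$ be measurable. Every control $w:G\to\operatorname{int}K$ is equivalent to a control $\tilde w:G\to\operatorname{ext}K$.*

*Proof.* Assume that $|G|>0$. Choose $T=r_1>r_2>\cdots$ so that the sets $G_k=G\cap\{r_{k+1}<s<r_k\}$ have positive measure and cover almost all of $G$. Apply (F2) on a part of $G_k$ where $w$ stays away from $\partial K$. We obtain $\delta_k\in(0,1/k)$ such that each $\phi$ with $\|\phi\|_2\le\delta_k$ admits $h$ on $G_k$ with $w+h\in K$ and $Sh=e^{r_k\Delta}\phi$.

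Suppose that $\tilde w$ is defined on $G^k=G_1\cup\dots\cup G_{k-1}$ and that
$$S\big((w-\tilde w)1_{G^k}\big)=e^{r_k\Delta}\phi_k,\qquad\|\phi_k\|_2\le\delta_k.$$
For $k=1$ this holds with $\phi_1=0$. Take the $h$ that corresponds to $\phi_k$. By (F1), choose $\tilde w:G_k\to\operatorname{ext}K$ so that
$$\phi_{k+1}=\int_{r_{k+1}}^{r_k}e^{(s-r_{k+1})\Delta}\big[(w+h-\tilde w)1_{G_k}\big]ds$$
has norm at most $\delta_{k+1}$. This continues the induction. Letting $k\to\infty$ gives $Sw=S\tilde w$. □

**THEOREM 5.1** *Assume that $n\le4$ and $d\le2$, or that $n\le3$ and $d$ is arbitrary. Let $K\subset\mathbb R^n$ be compact and convex, and let $G\subset Q$ be measurable. Then every control $w:G\to K$ is equivalent to a control $\tilde w:G\to\operatorname{ext}K$. Consequently,*
$$\mathcal R(U)=\mathcal R(\operatorname{co}U)$$
*for every compact $U\subset\mathbb R^n$.*

*Proof.* The last statement follows from $\operatorname{ext}\operatorname{co}U\subset U$. We prove the first by induction on $\dim K$, the case of a point being trivial. After a translation and restriction to a subspace, we may assume that $0\in\operatorname{int}K$. Note that a control may be replaced separately on the pieces of a countable partition of $G$.

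Let $r^*$ be the infimum of those $r\in[0,T]$ for which some $K$-valued control on $G$, equivalent to $w$, lies in $\operatorname{int}K$ a.e. on $G\cap\{s>r\}$. A countable convex combination of such controls attains the infimum, and we replace $w$ by it. Lemma 5.1 then deals with $G\cap\{s>r^*\}$.

Let $r<r^*$ be such that $G\cap\{s<r\}$ has positive measure. Alternative (i) of Proposition 3.1 cannot hold on this set. Otherwise we could replace $w$ by $(1-\varepsilon)w$ for $s>r$ and compensate for $s<r$, contrary to the definition of $r^*$. Hence (ii) holds. Letting $r\uparrow r^*$ and partitioning, we are reduced to the case where
$$w(z)\in K_{q(z)}\quad\text{a.e. on }G$$
for a nonzero adjoint solution $q$.

Let $W(z)$ be the span of $q,\partial_1q,\dots,\partial_dq,q_s$ at $z$. By analyticity its dimension has the same value $\rho\ge1$ almost everywhere. The locally Lipschitz function $H_K\circ q$ is differentiable at almost every $z$. For $v\in K_{q(z)}$, the function $H_K\circ q-\langle q,v\rangle$ attains its minimum $0$ at $z$. Therefore
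$$K_{q(z)}-K_{q(z)}\subset W(z)^\perp\quad\text{a.e.}\tag{16}$$

If $\rho=n$, the faces $K_{q(z)}$ are points, and $w$ already has extreme values. If $\rho=1$, then $q$ is a scalar function times a fixed vector $e$. We split $G$ according to the sign of this function and apply the induction hypothesis to the faces $K_e$ and $K_{-e}$.

In the remaining cases we use the argument of [13]. Let $v$ be an extreme point of the weak\* compact convex set
$$\{v\in L^\infty(G;\mathbb R^n):\ v(z)\in K_{q(z)}\text{ a.e.},\ Sv=Sw\}.$$
Suppose that $v\notin\operatorname{ext}K$ on a set of positive measure. Measurable selection gives a set $E$ of positive measure, a number $\delta>0$ and a unit field $b$ with $v\pm\delta b\in K_q$ on $E$. Every such field is rigid on $E$. Indeed, if $S(hb)=0$ and $|h|\le\delta$, then $v\pm hb$ both belong to the above set, so $h=0$.

*Case $\rho=n-1$.* Take $n-1$ of the vectors spanning $W$ that are independent almost everywhere. Their vector product is analytic on $\mathbb T\times(r_0,\infty)$, nonzero a.e., and parallel to $b$ by (16). This contradicts Theorem 4.1.

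*Case $n=4$, $\rho=2$.* By the rank theorem, on some open set $q/q_0=\gamma(\theta)$. Here $q_0,q_1$ are components of $q$, and $\theta=q_1/q_0$ is nonconstant. Both $\theta$ and $\gamma(\theta)$ solve (11), so $\gamma''(\theta)|\nabla\theta|^2=0$. Hence $\gamma$ is affine, and $q=\mathbf c_0q_0+\mathbf c_1q_1$ everywhere. Thus $W^\perp$ is a fixed plane, which we identify with $\mathbb R^2$.

Shrink $E$ so that $q_0$ has one sign on it. Then $K_q$ is a convex set of dimension at most two that depends only on $\theta$. If $v$ lay in the relative interior of a two-dimensional $K_q$ on a set of positive measure, we could choose $b$ constant, contrary to Theorem 4.1. So $v$ lies a.e. in an edge of $K_q$, possibly $K_q$ itself, and $b$ is parallel to that edge.

A planar convex set has at most countably many edges. Hence, after deleting a null set, $b$ takes countably many values on each level set of $\theta$. By Lusin's theorem we may take $E$ compact and $b$ continuous. The compact set $\{(\theta(z),b(z)):z\in E\}$ has countable sections. By the Lusin–Novikov theorem [9, Theorem 18.10], it is a countable union of Borel graphs. Thus $b=\beta(\theta)$ on a subset of positive measure, contrary to Theorem 4.2.

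So $v$ has extreme values almost everywhere. □

**COROLLARY 5.1** *Let $n$ and $d$ be as in Theorem 5.1, and let $U\subset\mathbb R^n$ be nonempty and compact.*

*(a) The set $\mathcal R(U)$ is convex and compact in $C(\overline\Omega;\mathbb R^n)$. Every lower semicontinuous function of the final state attains its minimum over the solutions of (P).*

*(b) Let $g$ be continuous on $\mathbb R^n\times\overline Q$, and let $\mathcal C$ be an arbitrary set of final states. The infimum of $\int_Qg(u,x,t)\,dx\,dt$ subject to $u(T)\in\mathcal C$ is the same for $U$ and for $\operatorname{co}U$.*

*Proof.* Part (a) follows from Theorem 5.1 and (F1). For (b), take $w:Q\to\operatorname{co}U$ and apply the theorem on every cell of a fine partition of $Q$. On each cell, $\tilde w-w$ has zero integral against the positive function $e^{-\lambda_ks}e_k$ with $k=(1,\dots,1)$. Hence $\tilde w\to w$ weak\* as the mesh tends to zero. The solutions converge uniformly, and all have the same final state. □

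**REMARK 5.1** *If $\operatorname{co}U$ is a polytope, the principle holds for all $n$ and $d$. Apply the extreme point argument to all controls equivalent to $w$. There are finitely many faces, so $b$ can be chosen constant.*

## 6. A MODEL WITH FIVE EQUATIONS

By parabolic scaling assume that $L_1=\pi$. Put $Q_1=(0,\pi)\times(0,T)$. In the two lemmas below, $d=1$ and $n=2$. The first is a space-time relative of Somorjai's theorem on the density of quotients of Müntz polynomials [19]. It borrows his idea of letting successive terms dominate on successive intervals.

**LEMMA 6.1** *Let $a:Q_1\to\mathbb R^2$ be measurable with $|a|=1$, and let $\varepsilon>0$. There is a nonzero $p\in\mathcal P$ such that $p/|p|$ is within $\varepsilon$ of $\{a,-a\}$ outside a set of measure $\varepsilon$.*

*Proof.* It suffices to obtain both conclusions with $C\varepsilon$ in place of $\varepsilon$. Outside a set of measure $\varepsilon$, approximate $a$ within $\varepsilon$ by
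$$\tilde a(x,s)=\sum_{|m|\le M}\alpha_m(s)\cos mx,$$
with continuous coefficients $\alpha_m=\alpha_{-m}$ and $M\ge1$.

Take $\eta\in(0,1)$ and an integer $N\ge6M$. Put
$$k_j=jN,\qquad s_1=T,\qquad s_{j+1}=s_j-\eta/k_j .$$
The harmonic series diverges, so there is a first $j_*$ with $s_{j_*+1}\le0$. Let $\omega_j(s)=c_je^{-k_j^2(s-s_j)}$, with $c_j>0$ chosen so that $\omega_j=\omega_{j+1}$ at $s_{j+1}$. Define $p=\sum_{j\le j_*}P_j$, where
$$P_j=c_j\sum_{|m|\le M}\alpha_m(s_j)\,e^{-(k_j+m)^2(s-s_j)}\sin\big((k_j+m)x\big).$$
Since $|(k_j+m)^2-k_j^2|\le3Mk_j$, we have
$$|P_i|\le C\omega_i\,e^{3Mk_i|s-s_i|},\qquad P_j=\omega_j\big[\tilde a(x,s_j)\sin k_jx+O(\eta)\big]\ \text{ on }[s_{j+1},s_j].\tag{17}$$
The constants depend only on $\tilde a$.

Let $s\in[s_{j+1},s_j]$ be at distance at least $\varepsilon\eta/k_j$ from both endpoints. For $i\ne j$,
$$\ell_i:=\log\frac{\omega_j(s)}{\omega_i(s)}=\sum_{l=\min(i,j)+1}^{\max(i,j)}(k_l^2-k_{l-1}^2)\,|s-s_l| .$$
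Each term is at least $Nk_l|s-s_l|\ge N\varepsilon\eta$. Thus $\ell_i\ge N\varepsilon\eta|i-j|$. The term $l=i$ (if $i>j$) or $l=i+1$ (if $i<j$) also shows that $k_i|s-s_i|\le\eta+\ell_i/N$. By (17),
$$\sum_{i\ne j}|P_i|\le C\omega_j\sum_{i\ne j}e^{-\ell_i/2}\le C\omega_j\sum_{l\ge1}e^{-N\varepsilon\eta l/2}.$$

Choose first $\eta$ small and then $N$ large. We obtain $|p/\omega_j-\tilde a(x,s)\sin k_jx|\le\varepsilon^2$ at all such $s$. The excluded times, and the points where $|\sin k_jx|<\varepsilon$, have measure $O(\varepsilon)$. The assertion follows. □

**LEMMA 6.2** *There is a measurable unit field $b:Q_1\to\mathbb R^2$ that is rigid on $Q_1$. Such fields are residual among unit fields in the $L^1$ metric.*

*Proof.* For bounded $\phi$ and $\varepsilon>0$, consider the unit fields $b$ such that $\|\langle b,p\rangle-\phi\|_{L^1}<\varepsilon$ for some $p\in\mathcal P$. They form an open set. We show that it is dense.

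Given a unit field $b_0$, apply Lemma 6.1 to its rotation by a right angle. We obtain $p$, nonzero a.e., and a unit field $b_1\perp p$ as close to $b_0$ as we wish. For $R>0$ put $\gamma=\phi/(R|p|)$ where $R|p|>|\phi|$, and $\gamma=0$ elsewhere. Let
$$b=\sqrt{1-\gamma^2}\;b_1+\gamma\,p/|p| .$$
As $R\to\infty$, we have $b\to b_1$ and $\langle b,Rp\rangle\to\phi$ in $L^1$. This proves density.

Now apply Baire's theorem, with $\varepsilon=1/m$ and $\phi$ ranging over a countable family of bounded functions dense in $L^1$. □

**THEOREM 6.1** *Let $n\ge5$. For every box $\Omega$ and every $T>0$ there are a compact set $U\subset\mathbb R^n$ and a control $w:Q\to\operatorname{co}U$ with the following properties.*

*(a) We have $w\notin U$ almost everywhere, and no other control with values in $\operatorname{co}U$ is equivalent to $w$.*

*(b) The set $\mathcal R(U)$ is neither convex nor closed.*

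*(c) For zero data and controls in $\operatorname{co}U$, the least time needed to reach $Sw$ is $T$. Thus the unique time-optimal control is almost nowhere extreme.*

*Proof.* It suffices to take $n=5$. Write $x=(x_1,x')$, and in this proof let $z=(x_1,s)\in Q_1$. Put
$$q=(e^{-s}\sin x_1,\ e^{-4s}\sin2x_1,\ e^{-9s}\sin3x_1),\qquad\nu=q/|q|\in\mathbb S^2 .$$

The map $\nu$ is injective on $Q_1$. Indeed, it determines the quotients
$$X=2e^{-3s}\cos x_1,\qquad Y=e^{-8s}(4\cos^2x_1-1)=e^{-2s}X^2-e^{-8s}.$$
For fixed $X$ the possible values of $s$ form an interval, on which $\partial Y/\partial s=8e^{-8s}\sin^2x_1>0$. So $(X,Y)$ determines $s$, and then $x_1$.

Take $b$ from Lemma 6.2. By Lusin's theorem there are disjoint compact sets $E_1,E_2,\ldots$ that cover almost all of $Q_1$ and on each of which $b$ is continuous. Put $\tilde b=b/i$ on $E_i$. This field is still rigid. Define the compact set
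$$U=(\mathbb S^2\times\{0\})\cup\bigcup_i\{(\nu(z),\tilde b(z)):z\in E_i\}\subset\mathbb R^3\times\mathbb R^2,$$
and let $w=(\nu,\tilde b/2)$.

For $z\in\bigcup E_i$, the only points of $U$ above $\nu(z)$ are $(\nu(z),0)$ and $(\nu(z),\tilde b(z))$. Since $\nu(z)$ is an extreme point of the unit ball, the part of $\operatorname{co}U$ above it is the segment joining these two points. In particular, $w\in\operatorname{co}U\setminus U$ almost everywhere.

(a) Let $v=(v',v'')$ have values in $\operatorname{co}U$, with $Sv=Sw$. Let $e'_l$ and $\lambda'_l$ be the Dirichlet eigenfunctions and eigenvalues in $x'$, with $e'_1>0$. If $d=1$, omit these factors.

Test the first three equations with $\hat q=q\,e^{-\lambda_1's}e_1'$. This gives $\int_Q(|\hat q|-\langle v',\hat q\rangle)=0$. As $|v'|\le1$, it follows that $v'=\nu$ a.e. Therefore $v''=h\tilde b$ with $0\le h\le1$.

Now test the last two equations with $p(z)e^{-\lambda_l's}e_l'(x')$, where $p$ ranges over the one-dimensional sums (1). Rigidity of $\tilde b$ gives
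$$\int(h-\tfrac12)\,e_l'\,dx'=0\quad\text{a.e. in }Q_1,\ \text{ for every }l.$$
Hence $h=1/2$ and $v=w$.

(b) By (a), the state $u^0(T)+Sw$ is not in $\mathcal R(U)$. It is the midpoint of the states reached by $(\nu,0)$ and $(\nu,\tilde b)$. By (F1) it also lies in the closure of $\mathcal R(U)$.

(c) The pairing of $Sw$ with $(\hat q(0),0)$ equals $\int_0^T\!\int_\Omega|\hat q|$. For a state reached in time $T'<T$, the same pairing is at most $\int_0^{T'}\!\int_\Omega|\hat q|$, which is smaller. □

**REMARK 6.1** *If the control set may depend measurably on $(x,t)$, the principle already fails for two equations. With $b$ from Lemma 6.2 and zero data, the segments $[-b,b]$ reach the zero state, but their endpoints $\{-b,b\}$ do not. The three further equations in Theorem 6.1 serve only to make the set constant.*

## 7. CONCLUSION

For a constant compact right-hand side on an interval or a rectangle, convexification preserves the reachable set when there are at most four equations. It also preserves the optimal value of integral state costs under arbitrary terminal constraints. With five or more equations it can create new final states.

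The threshold comes from a count of dimensions. Three components are needed for the direction of an adjoint solution to determine both a space variable and time. Two more allow the direction of a segment to depend arbitrarily on these two variables.

The case $n=4$ on boxes of dimension $d\ge3$ is not settled here, because Theorem 4.2 uses $d\le2$. We have also not treated other domains, or the coupled right-hand side $Au+BU$ of [15].
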